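# Exact Error Exponents for Tracking a Quadratic Minimum Under Unknown but Bounded Disturbances

Claude

*Autonomous unpublished manuscript*

***Abstract*—Random test perturbations can locate a drifting minimum more accurately than a worst-case treatment of bounded noise allows, at the price of some probability of failure. We find this price for the squared-distance function observed in SPSA pairs. The drift is at most $\delta$ per iteration. The noise differences are bounded and independent of the current perturbation, but otherwise arbitrary. For i.i.d. bounded, symmetric, nondegenerate perturbations and all but countably many tolerances $\varepsilon$, the minimax probability that some coordinate of the error exceeds $\varepsilon$ is $\exp\{-(A(\varepsilon)+o(1))/\delta\}$ as $\delta\to0$. Here $A$ is a geodesic distance defined by norms of truncated convolution operators. In dimension one we give explicit two-sided bounds for Bernoulli perturbations and every $\delta$. We also find the best exponent, at a prescribed time, over all adaptive perturbations of the same amplitude. In that dimension the Bernoulli law is suboptimal for tracking, even among i.i.d. laws, at every tolerance below the worst-case accuracy.**

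***Index Terms*—Arbitrary noise, error exponent, minimax estimation, optimal perturbation, SPSA, unknown but bounded disturbances.**

## I. Introduction

Minimization from noisy function values goes back to Kiefer and Wolfowitz [1]. Spall's *simultaneous perturbation stochastic approximation* (SPSA) [2] needs only two values per iteration, taken along a random direction. Sadegh and Spall [3] showed that Bernoulli directions minimize its asymptotic mean square error, and these became the standard choice. Cao [4] observed that other laws can do better over a single iteration.

Randomization also removes the need for centered noise. If only a bound on the noise is known, set-membership methods [5] give an error bound that always holds but, in the worst case, does not shrink with more data. Random inputs overcome this limit in linear regression [6] and yield confidence sets of guaranteed probability [7]. Granichin and Amelina [8] bounded the mean square error of SPSA when both the noise and the drift of the minimum are unknown but bounded.

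Later work has determined orders of accuracy up to constant factors. It treats non-centered noise with a fixed function [9], [10], and drifting targets with centered noise [11], [12]. Korostelev and Spokoiny [13] found an exact large-deviation exponent for Lipschitz regression, under i.i.d. noise with a known law.

This note asks what is given up when the certainty of [5] is exchanged for the accuracy of [8]: *how small can the probability of missing a prescribed tolerance be made, and which perturbation makes it smallest?* We study the first example of [8], in which the squared distance to a moving point is measured. We obtain the exact exponent of this probability over all estimators. To our knowledge, no such exponent was known under arbitrary bounded noise.

Several ideas in the proofs are borrowed. Integration over the separations of two trajectories appears in [13], estimation by pairwise tests in [14], and confidence limits from a monotone likelihood ratio in [15]. That an adaptive opponent does not worsen the exponent for testing two convex sets of laws is shown in [16]. The cosine constant below is that of Boas and Kac [17].

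Section II states the problem. Section III defines the exponent and an estimation algorithm. Section IV contains the results, Section V applies them, and Section VI concludes. Proofs are in the Appendix.

## II. Minimum Tracking and Assumptions

Fix $\beta>0$. At iteration $n=1,2,\ldots$ the experimenter chooses a center $\mathbf z_n\in\mathbb R^d$ from earlier data and draws a perturbation $\boldsymbol\Delta_n$. At the points $\mathbf x_{2n-1}=\mathbf z_n-\beta\boldsymbol\Delta_n$ and $\mathbf x_{2n}=\mathbf z_n+\beta\boldsymbol\Delta_n$ the observations are

$$y_t=\|\mathbf x_t-\boldsymbol\theta_n\|^2+v_t,\qquad t=2n-1,\ 2n. \tag{1}$$

*Problem Formulation:* Given $\varepsilon>0$, construct an estimate $\widehat{\boldsymbol\theta}_n$ for which the *failure* $\|\widehat{\boldsymbol\theta}_n-\boldsymbol\theta_n\|_\infty>\varepsilon$ is as unlikely as possible. Here $\|\cdot\|$ is the Euclidean norm and $\|\cdot\|_\infty$ is the maximum norm.

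Our assumptions correspond to Assumptions 1, 2, 7 and 8 of [8].

1) The differences $\bar v_n=v_{2n}-v_{2n-1}$ satisfy $|\bar v_n|\le c_v$ with a known $c_v>0$. The values $v_{2n-1}$ are unrestricted.
2) The drift satisfies $\|\boldsymbol\theta_n-\boldsymbol\theta_{n-1}\|\le\delta$ with a known $\delta$. The point $\boldsymbol\theta_1$ is arbitrary.
3) The vector $\boldsymbol\Delta_n$ is independent of the pair formed by $\bar v_n$ and the history before iteration $n$.
4) The $\boldsymbol\Delta_n$ have a common symmetric law $\mathrm P$, with $\|\boldsymbol\Delta_n\|\le c_\Delta$ and $E\boldsymbol\Delta_n\boldsymbol\Delta_n^{\mathsf T}$ nonsingular.

Thus an opponent who sees the whole past may choose both noise and drift.

Subtracting the two observations gives

$$Y_n:=\langle\boldsymbol\Delta_n,\mathbf z_n\rangle-\frac{y_{2n}-y_{2n-1}}{4\beta}=\langle\boldsymbol\Delta_n,\boldsymbol\theta_n\rangle+w_n,\qquad |w_n|\le c:=\frac{c_v}{4\beta}, \tag{2}$$

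where $w_n=-\bar v_n/(4\beta)$. Assumption 1 lets the opponent make $y_{2n-1}=0$. Nothing is therefore lost in the minimax sense by using only the pairs $(\boldsymbol\Delta_n,Y_n)$.

*Examples:*

1) Let $d=1$ and $\Delta_n=\pm1$. The estimate $\Delta_nY_n$ always has error at most $c$, so the range of interest is $\varepsilon<c$.
2) A function $\langle\mathbf x-\boldsymbol\theta_n,H(\mathbf x-\boldsymbol\theta_n)\rangle$ with known positive definite $H$ leads to (2) with $H\boldsymbol\Delta_n$ in place of $\boldsymbol\Delta_n$. Equation (2) is also a linear regression with random inputs, as in [6].

## III. Test Perturbation and Estimation Algorithm

For a real $f\in L^2(\mathbb R)$ let

$$R_f(x)=\int f(y)f(y+x)\,dy .$$

This function is even and uniformly continuous. Let $\mathcal S_c$ be the set of unit-norm functions vanishing outside $[-c,c]$. For $\mathbf a\in\mathbb R^d$ and $\boldsymbol\Delta\sim\mathrm P$ put

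$$N_c(\mathbf a)=\sup_{f\in\mathcal S_c}E\,R_f(2\langle\mathbf a,\boldsymbol\Delta\rangle),\qquad J_c(\mathbf a)=-\ln N_c(\mathbf a)\in[0,\infty]. \tag{3}$$

The operator $f\mapsto Ef(\cdot+2\langle\mathbf a,\boldsymbol\Delta\rangle)$ on $L^2[-c,c]$ is self-adjoint and preserves positivity, so $N_c(\mathbf a)$ is its norm. The function $N_c$ is lower semicontinuous, and $N_c(0)=1$. Rescaling gives

$$N_c(t\mathbf a)=N_{c/t}(\mathbf a)\le N_c(\mathbf a),\qquad t\ge1. \tag{4}$$

Define

$$A_c(\varepsilon)=\inf\int_0^T J_c(\mathbf a(t))\,dt, \tag{5}$$

where the infimum is over $T>0$ and all 1-Lipschitz paths with $\|\mathbf a(0)\|_\infty=\varepsilon$ and $\mathbf a(T)=0$. We omit the subscript when it is the constant $c$ of (2). The function $A$ is nondecreasing. If $d=1$ or $\mathrm P$ is rotation invariant, then $J$ depends only on $s=\|\mathbf a\|$, and $A(\varepsilon)=\int_0^\varepsilon J(s)\,ds$.

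For $d=1$ and Bernoulli perturbations we use the following algorithm. Given $0<s<c$, put $m=\lceil c/s\rceil$ and $\sigma_j=\sin\frac{\pi j}{m+1}$. Define the quantizer

$$q_s(y)=\ln(\sigma_j/\sigma_{j+1}),$$

where $j\in\{0,\ldots,m\}$ indexes the node $(2j-m)s$ nearest to $y$, with ties resolved downwards. It is a nondecreasing step function running from $-\infty$ to $+\infty$. Let $s_k=\varepsilon-k\delta$ and $\mathcal K_n=\{k:0\le k<n,\ s_k>0\}$. The estimate is

$$\Psi_n(x)=\sum_{k\in\mathcal K_n}q_{s_k}(\Delta_{n-k}Y_{n-k}-x),\qquad \widehat\theta_n=\sup\{x:\Psi_n(x)>0\}. \tag{6}$$

A sum containing both infinities is taken to be zero. Then $\Psi_n$ is nonincreasing, and $\widehat\theta_n$ can be found by bisection.

## IV. Bounds on the Probability of Failure

*Definition:* The *minimax failure probability* at iteration $n$ is

$$p_n=\inf_{\widehat{\boldsymbol\theta}_n}\ \sup\ \Pr\{\|\widehat{\boldsymbol\theta}_n-\boldsymbol\theta_n\|_\infty>\varepsilon\},$$

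where the supremum is over all admissible noise and drift. Old data can be discarded, so $p_n$ is nonincreasing. We write $p=\lim_n p_n$.

*Theorem 1:* **If** Assumptions 1–4 hold, **then**

$$A(\varepsilon-)\le\liminf_{\delta\to0}\delta\ln\frac1p\le\limsup_{\delta\to0}\delta\ln\frac1p\le A(\varepsilon+). \tag{7}$$

In particular, $\delta\ln(1/p)\to A(\varepsilon)$ at every continuity point of $A$, and hence for all but countably many $\varepsilon$.

Denote

$$\lambda_m=\cos\frac{\pi}{m+1},\qquad G_n=-\sum_{k\in\mathcal K_n}\ln\lambda_{\lceil c/s_k\rceil}.$$

*Theorem 2:* **If** Assumptions 1–3 hold, $d=1$, $\Delta_n=\pm1$ with equal probabilities, and $0<\varepsilon<c$, **then** for all $n\ge1$ and $\delta\ge0$

$$\tfrac12\exp\bigl(-G_n-\sqrt{3G_n}\bigr)\le p_n\le2\exp(-G_n). \tag{8}$$

Algorithm (6) satisfies the upper bound. The exponent (5) is the piecewise linear function

$$A^{\rm B}(\varepsilon)=-\int_0^\varepsilon\ln\cos\frac{\pi}{\lceil c/s\rceil+1}\,ds. \tag{9}$$

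Next we let the experimenter design the perturbations, with $d=1$. Assumptions 3 and 4 are replaced by the following one.

5) The value $\Delta_n\in[-1,1]$ is drawn from a law that may depend on earlier observations and on the time at which the estimate is required. Given the past, it is independent of $\bar v_n$.

Let $p_n^*$ be the minimax failure probability when the infimum is also taken over these rules, and let $p^*=\lim_np_n^*$. For $L>1$ denote

$$\Lambda(L)=\sup\Bigl\{\min_{0\le x\le1}R_f(x):\ \|f\|_{L^2}=1,\ f=0\text{ outside }[0,L]\Bigr\}. \tag{10}$$

*Theorem 3:* **If** Assumptions 1, 2 and 5 hold, $d=1$, and $0<\varepsilon<c$, **then**

$$\lim_{\delta\to0}\delta\ln\frac1{p^*}=-\int_0^\varepsilon\ln\Lambda(c/s)\,ds. \tag{11}$$

Without drift ($\delta=0$), $\lim_n(p_n^*)^{1/n}=\Lambda(c/\varepsilon)$.

*Theorem 4:*

a) The function $\Lambda$ is continuous on $(1,\infty)$. It satisfies $\Lambda(L)\le\lambda_{\lceil L\rceil}$, with equality if and only if $L$ is an integer.

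b) As $\eta\downarrow0$, $\Lambda(1+\eta)\sim\pi/(2\ln(1/\eta))$.

c) Let $d=1$ and $0<\varepsilon<c$. Let $A^{(\omega)}$ be the exponent (5) for perturbations that are Bernoulli with probability $1-\omega$ and uniform on $[-1,1]$ with probability $\omega$. Then

$$\liminf_{\omega\downarrow0}\frac{A^{(\omega)}(\varepsilon)-A^{\rm B}(\varepsilon)}{\omega}\ge\frac{\varepsilon}{16}.$$

Theorems 1–4 are proved in the Appendix.

*Remarks:* All lower bounds on the failure probability use a deterministic drift and independent, symmetric noise. Dependence on the past therefore gains the opponent nothing in the exponent.

The function $A$ is continuous at $\varepsilon$ whenever $J$ is bounded near the cube $\|\mathbf a\|_\infty\le\varepsilon$, since paths can then be extended radially at small cost. A constant $f$ in (3) gives $N(\mathbf a)\ge E(1-|\langle\mathbf a,\boldsymbol\Delta\rangle|/c)_+$. Hence $A$ is continuous everywhere if $0$ lies in the support of $\mathrm P$. For Bernoulli vectors in any dimension it is continuous on $(0,c)$, because a greedy choice of signs gives $|\langle\mathbf a,\boldsymbol\Delta\rangle|\le\|\mathbf a\|_\infty$.

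As $\varepsilon/c\to0$, (9) gives $A^{\rm B}(\varepsilon)\sim\pi^2\varepsilon^3/(6c^2)$. The factor $\pi^2/c^2$ is the least Fisher information of a density on $[-c,c]$, familiar from robust identification [18]. The staircase in (9) and the effects in Theorem 4 are not visible in this limit.

## V. Applications

### A. Tracking a Moving Point

Let $d=1$, with Bernoulli perturbations. By (8), no accuracy better than $c$ can be guaranteed with certainty. Now take $\varepsilon=c/2$ and $\delta=c/400$. Then

$$A^{\rm B}(c/2)=c\sum_{m\ge3}\frac{-\ln\lambda_m}{m(m-1)}>0.09\,c .$$

For $n\ge200$ we have $G_n\ge A^{\rm B}(\varepsilon)/\delta>36$. Algorithm (6) thus halves the set-membership error, using the last 200 iterations, with failure probability below $10^{-15}$ at each time.

### B. Comparison With Constant Step-Size SPSA

In the same setting the algorithm of [8] is

$$\widehat\theta_n=(1-\gamma)\widehat\theta_{n-1}+\gamma\Delta_nY_n,$$

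where $\gamma$ is twice its step-size. Let $\gamma=\delta/b$ with a fixed $b\in(0,\varepsilon)$. Under the drift $\theta_n=\theta_{n-1}-\delta$ and the noise $w_n=c$, its limiting error has the law of

$$b-\delta+c\gamma\sum_{k\ge0}(1-\gamma)^k\Delta_{k+1}.$$

The Gärtner–Ellis theorem [19] gives the exponent $b\,I((\varepsilon-b)/c)$, where

$$I(x)=\sup_t\Bigl(tx-\int_0^t\frac{\ln\cosh u}{u}\,du\Bigr)=x^2+O(x^4).$$

For small $\varepsilon/c$, the maximum over $b$ is asymptotic to $4\varepsilon^3/(27c^2)$. The optimal exponent (9) is larger by the factor $9\pi^2/8\approx11$.

### C. Choice of the Perturbation

Let $d=1$ and $\varepsilon<c$. Without drift, Theorems 2–4 show that the Bernoulli law has the optimal exponent exactly when $c/\varepsilon$ is an integer. As $\varepsilon\uparrow c$, its exponent per iteration stays at $\ln2$, while the optimal one grows like $\ln\ln\frac{c}{c-\varepsilon}$.

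With drift, all separations between $0$ and $\varepsilon$ contribute, and the Bernoulli law is never optimal. By Theorem 4c), occasionally drawing the perturbation uniformly already improves the exponent. This does not contradict [3], which concerns a fixed algorithm and a different criterion.

For $d\ge2$ the loss can also be unbounded. A Bernoulli vector is orthogonal to $(1,1,0,\ldots,0)$ with probability $1/2$. Hence $A(\varepsilon)\le\sqrt2\,\varepsilon\ln2$, however small the noise is. If instead $\boldsymbol\Delta$ is uniform on $[-1,1]^d$, the density of $2\langle\mathbf a,\boldsymbol\Delta\rangle$ is at most $1/(4\|\mathbf a\|_\infty)$. Since $\int|R_f|\le2c$ on $\mathcal S_c$, we get $N(\mathbf a)\le c/(2\|\mathbf a\|_\infty)$ and

$$A(\varepsilon)\ge\varepsilon\bigl(\ln(2\varepsilon/c)-1\bigr).$$

## VI. Conclusion

For the squared-distance model, the reliability of randomized tracking is governed by the norm of the perturbation's convolution operator restricted to the noise interval. In dimension one this yields an explicit algorithm with the optimal exponent for Bernoulli perturbations, and it shows that other perturbations do better.

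The results require a quadratic function with known Hessian, and we make no claim that the estimator behind Theorem 1 is computationally efficient. We have not found $\Lambda$ in closed form between the integers. We also do not know whether one perturbation rule can attain (11) at all times simultaneously.

## Appendix

The first lemma contains the Boas–Kac inequality [17] and its equality case.

*Lemma 1:* Let $L>0$, $m=\lceil L\rceil$ and $r=L-m+1$. The operator $Kf(y)=\frac12(f(y+1)+f(y-1))$ on $L^2[0,L]$ has finite spectrum and norm $\lambda_m$. In particular, $R_f(1)=\langle f,Kf\rangle\le\lambda_m$ for unit $f$. **If** $L>1$, **then** the unit eigenfunctions $f$ for $\lambda_m$ correspond to unit functions $g\in L^2[0,r]$, and

$$R_f(x)=R_g(x)+\lambda_mR_g(1-x),\qquad0\le x\le1. \tag{12}$$

*Proof of Lemma 1:* Split $[0,L]$ into residue classes modulo 1. The class of $y\in(0,r)$ has $m$ points, and that of $y\in(r,1)$ has $m-1$. On a class with $l$ points, $K$ is half the adjacency matrix of a path, with eigenvalues $\cos(\pi j/(l+1))$, $1\le j\le l$. This gives the spectrum and the norm.

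The top eigenfunctions are $f=\sum_{j=1}^m b_j\,g(\cdot-j+1)$, where $(b_j)$ is the unit vector proportional to $(\sin\frac{\pi j}{m+1})$. Since $\sum_jb_jb_{j+1}=\lambda_m$ and $R_g$ vanishes outside $(-1,1)$, (12) follows. ∎

*Lemma 2:* Let $\|\mathbf a_0\|_\infty>\varepsilon$ and $\|\mathbf a_{k+1}-\mathbf a_k\|\le\delta$. For $0\le k<n$, let $f_k\in\mathcal S_c$ and $g_k\in[0,\infty)$. Put $G=\sum_kg_k$ and $g=\max_kg_k$. **If**, whatever the earlier observations, the mean of $R_{f_k}(2\langle\mathbf a_k,\boldsymbol\Delta_{n-k}\rangle)$ is at least $e^{-g_k}$, **then** every estimator has worst-case failure probability at least

$$\tfrac12\exp\bigl(-G-\sqrt{(2+g)G}\bigr).$$

*Proof of Lemma 2:* By the Cauchy–Schwarz inequality, replacing $f(y)$ with $\sqrt{(f(y)^2+f(-y)^2)/2}$ does not decrease $R_f$. So we take each $f_k$ even and nonnegative.

Let the $w_{n-k}$ be independent with densities $f_k^2$. Let $Q_\pm$ be the laws of the data when $\boldsymbol\theta_{n-k}=\pm\mathbf a_k$. No estimate is within $\varepsilon$ of both $\pm\mathbf a_0$, so the two failure probabilities sum to at least $\int\min(dQ_+,dQ_-)$.

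Write $X_k=\langle\mathbf a_k,\boldsymbol\Delta_{n-k}\rangle$. Define a third law $Q$ sequentially. Given the past, $(\boldsymbol\Delta_{n-k},Y_{n-k})$ has density $f_k(y-X_k)f_k(y+X_k)/\rho_k$ with respect to the product of the perturbation law and $dy$. The normalizing factor satisfies $\rho_k\ge e^{-g_k}$. Put

$$\ell_k=\ln\frac{f_k(Y_{n-k}-X_k)}{f_k(Y_{n-k}+X_k)} .$$

By Jensen's inequality,

$$\int\min(dQ_+,dQ_-)=E_Q\Bigl[e^{-|\sum_k\ell_k|}\prod_k\rho_k\Bigr]\ge\exp\Bigl(-G-E_Q\Bigl|\sum_k\ell_k\Bigr|\Bigr).$$

Since $f_k$ is even, $\ell_k$ is conditionally symmetric under $Q$. Hence $E_Q\cosh\ell_k=E_Qe^{\ell_k}\le e^{g_k}$.

The function $\cosh\sqrt x$ is convex. Also $\ln\cosh x\ge\sqrt{1+x^2}-1$, because $\tanh x\ge x/\sqrt{1+x^2}$ for $x\ge0$. These two facts give $E_Q\ell_k^2\le2g_k+g_k^2$. The $\ell_k$ are martingale differences in the order of time, so $E_Q(\sum_k\ell_k)^2\le(2+g)G$. ∎

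*Lemma 3:* **If** $c'>c$ and $\lambda>N_{c'}(\mathbf a)$, **then** there is $u:\mathbb R\to(0,\infty)$ such that $\ln u$ is Lipschitz and

$$E\,u(w\pm2\langle\mathbf a,\boldsymbol\Delta\rangle)\le\lambda u(w)\qquad\text{for all }|w|\le c .$$

*Proof of Lemma 3:* Let $K$ be the operator associated with (3) on $L^2[-c',c']$. The series $f=\sum_{j\ge0}\lambda^{-j}K^j1$ converges, $f\ge0$, and $Kf=\lambda(f-1)$. Extend $f$ by zero and convolve it with a smooth probability density supported in $[c-c',c'-c]$. The result $\tilde f$ is smooth and compactly supported, and

$$E\tilde f(w+2\langle\mathbf a,\boldsymbol\Delta\rangle)=\lambda(\tilde f(w)-1),\qquad|w|\le c.$$

Take $u=\tilde f+\lambda$. The other sign follows from the symmetry of $\boldsymbol\Delta$. ∎

In the next lemma the perturbation law may vary with time, and we display it in $J$.

*Lemma 4:* Fix $c'>c$, $T>0$ and $\nu\in\{0,1\}$. Let $\mathcal C$ be the set of $\nu$-Lipschitz paths on $[0,T]$ with $\|\mathbf a(0)\|_\infty=\varepsilon$. Let $t\mapsto\mathrm P_t$ be a step function whose values are symmetric laws on the ball of radius $c_\Delta$. Suppose that $\delta=\nu h$, $n\ge T/h$, Assumptions 1–3 hold, and $\boldsymbol\Delta_{n-k}\sim\mathrm P_{kh}$ for $0\le k<T/h$. **If**

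$$\int_0^TJ_{c'}(\mathbf a(t);\mathrm P_t)\,dt>B\qquad\text{for all }\mathbf a\in\mathcal C, \tag{13}$$

**then** some estimator has failure probability at most $\exp\{-(B-o(1))/h\}$ as $h\to0$, uniformly in $n$, the noise and the drift.

*Proof of Lemma 4:* We construct a finite family of tests and retain the trajectories that pass them all.

*Tests for one path.* Fix $\mathbf a\in\mathcal C$ and write $N(t)=N_{c'}(\mathbf a(t);\mathrm P_t)$. By monotone convergence, there is $\eta>0$ with $-\int_0^T\ln(N(t)+3\eta)\,dt>B$.

Work separately on the closure of each interval where $\mathrm P_t$ is constant. For each $t_0$, apply Lemma 3 with $\lambda=N(t_0)+\eta$. Since $\ln u$ is Lipschitz, the same $u$ serves for $t$ near $t_0$ with the constant $N(t_0)+2\eta$. By lower semicontinuity, this constant is at most $N(t)+3\eta$ near $t_0$. A finite subcover gives step functions $t\mapsto u_t$ and $t\mapsto\lambda(t)>0$ such that

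$$E\,u_t(w\pm2\langle\mathbf a(t),\boldsymbol\Delta\rangle)\le\lambda(t)u_t(w),\qquad-\int_0^T\ln\lambda(t)\,dt>B, \tag{14}$$

for $|w|\le c$ and $\boldsymbol\Delta\sim\mathrm P_t$. Let $M_{\mathbf a}$ be a common Lipschitz constant of the functions $\ln u_t$.

For $\tau\in[0,1]$ and a sequence $\mathbf r=(r_k)$ define

$$S^\pm_{\mathbf a,\tau}(\mathbf r)=h\sum_{0\le k<T/h}\ln\frac{u_{kh}\bigl(\tau r_k\pm2\langle\mathbf a(kh),\boldsymbol\Delta_{n-k}\rangle\bigr)}{u_{kh}(\tau r_k)} .$$

Take $\mathbf w=(w_{n-k})$. Successive conditioning, Assumption 3 and (14) give $E\exp(S^\pm_{\mathbf a,\tau}(\mathbf w)/h)\le\prod_k\lambda(kh)$. Hence, for fixed $\xi>0$ and small $h$,

$$\Pr\{S^\pm_{\mathbf a,\tau}(\mathbf w)>-\xi\}\le e^{-(B-\xi)/h}. \tag{15}$$

*A finite family.* Assign to $(\mathbf a,\tau)$ the neighborhood consisting of all $(\mathbf a',\tau')$ with

$$2M_{\mathbf a}(T+1)\Bigl(c|\tau'-\tau|+c_\Delta\max_t\|\mathbf a'(t)-\mathbf a(t)\|\Bigr)<\xi . \tag{16}$$

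By the Arzelà–Ascoli theorem, $\mathcal C\times[0,1]$ is compact. It is therefore covered by the neighborhoods of a finite set $\mathcal N$ that does not depend on $h$.

Consider a sequence $(\boldsymbol\vartheta_k)_{0\le k<T/h}$ with steps of length at most $\delta$, and its residuals $r_k=Y_{n-k}-\langle\boldsymbol\Delta_{n-k},\boldsymbol\vartheta_k\rangle$. *Retain* it if all $|r_k|\le c$ and $S^\pm_{\mathbf a,\tau}(\mathbf r)\le-\xi$ for both signs and all $(\mathbf a,\tau)\in\mathcal N$. By (15), the true trajectory is retained except with probability at most $2|\mathcal N|e^{-(B-\xi)/h}$.

*Retained endpoints are close.* Suppose that $\boldsymbol\vartheta$ and $\boldsymbol\vartheta'$ are retained, with residuals $\mathbf r$ and $\mathbf r'$, and that $D=\|\boldsymbol\vartheta_0-\boldsymbol\vartheta_0'\|_\infty>2\varepsilon$. Put $\tau'=2\varepsilon/D$ and $\mathbf a'(kh)=\tau'(\boldsymbol\vartheta_k-\boldsymbol\vartheta'_k)/2$. Interpolate linearly and continue by a constant to obtain $\mathbf a'\in\mathcal C$.

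Choose $(\mathbf a,\tau)\in\mathcal N$ satisfying (16). Since $\tau'(r'_k-r_k)=2\langle\mathbf a'(kh),\boldsymbol\Delta_{n-k}\rangle$,

$$\bigl|\tau r_k+2\langle\mathbf a(kh),\boldsymbol\Delta_{n-k}\rangle-\tau r'_k\bigr|\le2c|\tau'-\tau|+2c_\Delta\max_t\|\mathbf a'(t)-\mathbf a(t)\| .$$

Let $V=h\sum_k\ln\bigl(u_{kh}(\tau r_k')/u_{kh}(\tau r_k)\bigr)$. For $h\le1$, (16) yields $S^+_{\mathbf a,\tau}(\mathbf r)>V-\xi$ and $S^-_{\mathbf a,\tau}(\mathbf r')>-V-\xi$. These two statistics cannot both be at most $-\xi$, a contradiction.

Thus the retained endpoints lie in a box with sides at most $2\varepsilon$. Output the center of the smallest such box, or zero if nothing is retained. The error is at most $\varepsilon$ whenever the true trajectory is retained. Since $\xi$ is arbitrary, the lemma follows. ∎

*Proof of Theorem 1:* For the first inequality in (7), fix $c'>c$ and a finite $B<A_{c'}(\varepsilon)$. Lower semicontinuity gives $J_{c'}(\mathbf a)\to0$ as $\mathbf a\to0$. Choose $\rho\in(0,\varepsilon)$ with

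$$\rho\sup_{\|\mathbf a\|\le\rho}J_{c'}(\mathbf a)<A_{c'}(\varepsilon)-B .$$

A 1-Lipschitz path that starts at $\|\mathbf a\|_\infty=\varepsilon$ and reaches the ball of radius $\rho$ can be continued straight to zero. It has therefore already accumulated a cost greater than $B$.

By Assumption 4, there is $\kappa>0$ with $\Pr\{|\langle\mathbf a,\boldsymbol\Delta\rangle|\ge\kappa\|\mathbf a\|\}\ge\kappa$ for all $\mathbf a$. By Lemma 1 and rescaling, $R_f(x)\le\lambda_{\lceil2c'/|x|\rceil}$ for $f\in\mathcal S_{c'}$ and $x\ne0$. So $J_{c'}$ is bounded away from zero outside the ball. For large $T$, paths that avoid the ball also cost more than $B$.

Thus (13) holds. Lemma 4 with $\nu=1$ and $h=\delta$ gives $\liminf\delta\ln(1/p)\ge A_{c'}(\varepsilon)$. Rescaling space and time in (5) gives $A_{c'}(\varepsilon)=(c'/c)A(\varepsilon c/c')$, which tends to $A(\varepsilon-)$ as $c'\downarrow c$.

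For the last inequality in (7), take $\varepsilon'>\varepsilon$ and $B>A(\varepsilon')$; there is nothing to prove if $A(\varepsilon')=\infty$. Choose a path in (5) from level $\varepsilon'$ with cost $B_0<B$, and extend it by zero. Fix $\gamma>0$.

The average of $\delta\sum_kJ(\mathbf a(s+k\delta))$ over $s\in[0,\delta)$ equals $B_0$. So this sum is below $B$ for a set of $s$ of measure at least $(1-B_0/B)\delta$. By integrability, $\{t:J(\mathbf a(t))>\gamma/\delta\}$ has measure $o(\delta)$. For small $\delta$ we can therefore choose $s$ so that $\mathbf a_k=\mathbf a(s+k\delta)$ satisfies

$$\sum_kJ(\mathbf a_k)<B/\delta,\qquad\max_kJ(\mathbf a_k)\le\gamma/\delta,\qquad\|\mathbf a_0\|_\infty>\varepsilon .$$

Apply Lemma 2 with nearly optimal $f_k$ in (3). It gives $\limsup\delta\ln(1/p)\le B+\sqrt{\gamma B}$. Let $\gamma\downarrow0$, $B\downarrow A(\varepsilon')$ and $\varepsilon'\downarrow\varepsilon$. ∎

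*Proof of Theorem 2:* Rescaling Lemma 1 by $2s$ gives $N(s)=\lambda_{\lceil c/s\rceil}$, with the supremum attained. This proves (9).

For the lower bound, apply Lemma 2 with $a_k=(\varepsilon'-k\delta)_+$, where $\varepsilon<\varepsilon'<c$, and with $g_k=J(a_k)\le\ln2$. The ceiling function is left-continuous and $J(0+)=0$, so $\sum_kg_k\to G_n$ as $\varepsilon'\downarrow\varepsilon$.

For the upper bound, fix $k\in\mathcal K_n$ and abbreviate $s=s_k$, $w=w_{n-k}$, $\Delta=\Delta_{n-k}$, $Y=Y_{n-k}$. The cells

$$[(2i-2-m)s,\ (2i-m)s],\qquad i=1,\ldots,m,$$

cover $[-c,c]$. Let $i$ index the first cell containing $w$. Then $\Delta w$ lies in cell $j$, where $j=i$ if $\Delta=1$ and $j=m+1-i$ otherwise.

If $x>\theta_n+\varepsilon$, Assumption 2 gives $\Delta Y-x<\Delta w-s\le(2j-1-m)s$. The nearest node therefore has index at most $j-1$. Using $\sigma_l=\sigma_{m+1-l}$, we get

$$\exp q_s(\Delta Y-x)\le\sigma_{j-1}/\sigma_j=\sigma_{i-\Delta}/\sigma_i=:U_k .$$

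The variable $U_k$ does not depend on $x$. Its mean given $w$ and the past is $(\sigma_{i-1}+\sigma_{i+1})/(2\sigma_i)=\lambda_m$. Hence $E\prod_kU_k=e^{-G_n}$.

If $\widehat\theta_n>\theta_n+\varepsilon$, then $\Psi_n(x)>0$ for some $x>\theta_n+\varepsilon$, and so $\prod_kU_k>1$. By Markov's inequality this has probability at most $e^{-G_n}$.

If $\widehat\theta_n<\theta_n-\varepsilon$, then $\Psi_n(x)\le0$ for some $x<\theta_n-\varepsilon$. Now the nearest node has index at least $j$, so $\exp(-q_s(\Delta Y-x))\le\sigma_{i+\Delta}/\sigma_i$. The same bound follows. ∎

We prove Theorem 4 next, since Theorem 3 uses its first part.

*Proof of Theorem 4:* a) The function $\Lambda$ is nondecreasing, and a constant $f$ gives $\Lambda(L)\ge1-1/L>0$.

Let $L_j\downarrow L$, and let $f_j$ be optimal in (10) for $L_j$ up to $1/j$. A subsequence converges weakly to some $f$ supported in $[0,L]$, with norm at most one. For an interval $V\subset[0,1]$, the functional $\int_VR_f(x)\,dx$ is the quadratic form of a Hilbert–Schmidt operator on $L^2[0,L_1]$. It therefore passes to the weak limit. Since $R_f$ is continuous, $R_f\ge\Lambda(L+)>0$ on $[0,1]$.

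Normalizing $f$ can only increase these values. Hence $\Lambda$ is right-continuous and the supremum in (10) is attained. Compressing a maximizer to $[0,L']$, $L'<L$, replaces $R_f(x)$ by $R_f(xL/L')$. This gives left-continuity.

Lemma 1 gives $\Lambda(L)\le\lambda_m$ with $m=\lceil L\rceil$. If $L=m$, take $g=1$ in (12). Then $R_f(x)=1-x+\lambda_mx\ge\lambda_m$, so equality holds.

Suppose that $L<m$ and equality holds. A maximizer has $R_f(1)=\lambda_m$ and is thus a top eigenfunction. For $r<x<1$, (12) then gives $R_f(x)=\lambda_mR_g(1-x)<\lambda_m$, a contradiction.

b) Let $L=1+\eta$ with $\eta<1/2$. For $0\le t\le L$,

$$R_f(L-t)=\int_0^tf(y)f(L-(t-y))\,dy .$$

Take a maximizer, divide by $t$, and integrate over $[\eta,1/2]$. Hilbert's inequality states that the kernel $1/(y+z)$ has norm $\pi$ on $L^2(0,\infty)$. It gives

$$\Lambda(L)\ln\frac1{2\eta}\le\int_0^{1/2}\!\!\int_0^{1/2}\frac{|f(y)f(L-z)|}{y+z}\,dy\,dz\le\frac\pi2 ,$$

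because the intervals $[0,1/2]$ and $[L-1/2,L]$ are disjoint.

Conversely, put $\gamma=\eta/\ln(1/\eta)$ and $f(y)=\max\{\gamma,\min(y,L-y)\}^{-1/2}$ on $[0,L]$. Then $\|f\|_{L^2}^2\sim2\ln(1/\eta)$. Uniformly in $t\in[\eta,L]$,

$$R_f(L-t)\ge\int_\gamma^{t-\gamma}\frac{dy}{\sqrt{y(t-y)}}=\pi-o(1).$$

Normalizing $f$ gives the matching lower bound.

c) Fix $s<c$ such that $L=c/s$ is not an integer. Let $\lambda=\lambda_{\lceil L\rceil}\ge1/2$, and let $r=\{L\}$ be the fractional part. After rescaling, the operator of the mixture is $(1-\omega)K+\omega U$, where $\|U\|\le1$ and $\langle f,Uf\rangle=\int_0^1R_f(x)\,dx$. For a unit top eigenfunction of $K$, (12) gives

$$\langle f,Uf\rangle=\frac{1+\lambda}2\Bigl(\int g\Bigr)^2\le\frac{(1+\lambda)r}2\le\frac{3\lambda r}2 .$$

Let $\chi>0$ be the gap between $\lambda$ and the rest of the spectrum of $K$. Consider any unit function whose component orthogonal to the top eigenspace has norm $b$. Its quadratic form under the mixture is at most

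$$(1-\omega)(\lambda-\chi b^2)+\omega(3\lambda r/2+3b)\le\lambda\bigl(1-\omega(1-3r/2)\bigr)+O(\omega^2).$$

Thus $\liminf_{\omega\downarrow0}(J^{(\omega)}(s)-J^{(0)}(s))/\omega\ge1-3r/2$.

The norm of the mixture is at most $(1-\omega)\lambda+\omega\le\lambda(1+\omega)$, so these difference quotients are at least $-1$. By Fatou's lemma, the lower limit in c) is at least $\varepsilon-\frac32\int_0^\varepsilon\{c/s\}\,ds$.

Put $L_0=c/\varepsilon$ and $W(x)=\int_{L_0}^x(\{y\}-\frac12)\,dy\le\frac18$. Integration by parts gives

$$\int_0^\varepsilon\{c/s\}\,ds=\frac\varepsilon2+2c\int_{L_0}^\infty\frac{W(x)}{x^3}\,dx\le\frac\varepsilon2+\frac{\varepsilon^2}{8c}\le\frac{5\varepsilon}8 .$$

The bound $\varepsilon/16$ follows. ∎

*Proof of Theorem 3:* For $0<s<c$, a rescaled maximizer in (10) gives $f\in\mathcal S_c$ with $R_f(2s\Delta)\ge\Lambda(c/s)$ for every $\Delta\in[-1,1]$. Lemma 2 therefore applies to every perturbation rule. Take $a_k=(\varepsilon'-k\delta)_+$ with $\varepsilon<\varepsilon'<c$, and $g_k=-\ln\Lambda(c/a_k)$, or $g_k=0$ when $a_k=0$.

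The $g_k$ are uniformly bounded. Let $\delta\to0$, or let $n\to\infty$ when $\delta=0$. Then let $\varepsilon'\downarrow\varepsilon$ and use the continuity of $\Lambda$. This shows that no rule exceeds the stated exponents.

For achievability we use Fan's minimax theorem [20]. It allows the exchange of minimum and supremum for a function that is convex and continuous in the minimizing variable, on a compact convex set, and concave in the maximizing variable, on a convex set.

The quantity $\int R_{\sqrt\varphi}(2sx)\,\mathrm P(dx)$ is concave in the probability density $\varphi$ on $[-c',c']$. It is affine and weakly continuous in the symmetric law $\mathrm P$ on $[-1,1]$. Hence

$$\min_{\mathrm P}N_{c'}(s;\mathrm P)=\Lambda(c'/s). \tag{17}$$

Fix $c'>c$ and a partition $0=t_0<\cdots<t_l=\varepsilon$. On $[t_{i-1},t_i)$, $i<l$, let $\mathrm P_t$ attain (17) for $s=\varepsilon-t_i$. Use any symmetric law on the last interval.

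Every 1-Lipschitz path with $|a(0)|=\varepsilon$ satisfies $|a(t)|\ge\varepsilon-t$. By (4), its cost on $[0,\varepsilon]$ is at least

$$-\sum_{i<l}(t_i-t_{i-1})\ln\Lambda\bigl(c'/(\varepsilon-t_i)\bigr).$$

Apply Lemma 4 with $\nu=1$, $T=\varepsilon$ and $h=\delta$. Refining the partition and letting $c'\downarrow c$ proves (11).

For $\delta=0$, apply Lemma 4 with $\nu=0$, $T=1$, $h=1/n$ and the law attaining (17) for $s=\varepsilon$. Then let $c'\downarrow c$. ∎
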